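\documentclass[12pt]{article}
\usepackage[margin=.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\one}{\mathbf 1}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\cB}{\mathcal B}
\newcommand{\ee}{\mathrm e}
\newcommand{\hD}{\widehat\Delta}
\newcommand{\hm}{\widehat m}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\title{Semi-Supervised Estimation of Two-Sample Functionals without Smoothing:
Efficiency of a Single Match and Failure of Multinomial Perturbation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

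\begin{abstract}
Semi-supervised estimators of two-sample functionals impute each cross-arm
comparison by kernel regression on an additive score. With $n$ labelled units
per arm, recent theory takes a bandwidth between $n^{-2/5}$ and $n^{-1/4}$,
places a floor under the kernel denominator, and assumes a smooth, correctly
specified single-index model. We ask how much smoothing the imputation needs,
and show that it needs none. The estimator without a floor has the same linear
expansion at every bandwidth $0\le h=o(n^{-1/4})$, uniformly in the index. The
main condition is that both arm scores have densities of bounded variation. The
comparison must be bounded, but nothing is assumed about the conditional law of
the outcomes. At $h=0$ each pair copies the comparison of its nearest labelled
pair. When the single-index model holds, this one-match estimator attains the
efficiency bound of the unrestricted semi-supervised model, unlike ordinary
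matching with a fixed number of matches. Resampling is more sensitive.
Multinomial perturbation is valid for $h\asymp n^{-\alpha}$ with $1/4<\alpha<2$
and fails in general for $\alpha>2$, although the estimator is unchanged to
first order. We find the limiting perturbation variance exactly. With abundant
unlabelled data it is $1/(\ee-1)$ times the true variance, and nominal $95\%$
intervals have limiting coverage $86.5\%$. Half-sampling is valid over the whole
bandwidth range.
\end{abstract}

\noindent\textbf{Keywords:} semi-supervised inference; two-sample comparison;
nearest-neighbour matching; small bandwidths; bootstrap inconsistency
\par\noindent\textbf{MSC 2020:} 62D10, 62G09, 62G20.

\section{Introduction}

\subsection{Motivation and Pair Matching}

A two-sample comparison functional, such as the probability that a treated
response exceeds a control response, is an average over pairs of units. Suppose
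that covariates are recorded for all units and responses for a labelled subset.
One can then fill in the comparison for every cross-arm pair and average the
results. \citet{tan2025} and \citet{xutan2026a} fill it in by Nadaraya--Watson
regression on the sum of two arm-specific scores.

With about $n$ labelled units per arm, \citet{xutan2026a} prove asymptotic
normality for bandwidths $h\asymp n^{-\alpha}$ with $1/4<\alpha<2/5$. The upper
limit on $h$ controls bias. Our question is whether, once an index has been
chosen, the imputation needs any lower limit. As $h\downarrow0$, the fit copies
the comparison observed in the labelled pair with the nearest score. For an
indicator comparison it then takes only the values $0$ and $1$, so it does not
estimate the regression function. Experience with matching suggests that its
average should be inefficient. We show that this average, which we call the
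pair-matching estimator, loses nothing to first order.

\subsection{Related Literature}

The closest work is \citet{xutan2026a}. The four-term expansion used below is
theirs, as is the multinomial perturbation scheme. Their Theorems~3.4 and~4.1
justify both in the stated bandwidth range, using a denominator floor, a correct
twice-differentiable single-index model, prescribed endpoint behaviour of the
score density, and empirical-process conditions. \citet{xutan2026c} accelerate
the computation, with a bandwidth of order $n^{-1/3}$ and a floor. Efficiency
bounds appear in \citet{kim2025} for semi-supervised $U$-statistics and in
\citet{xutan2026b} for the two-sample Mann--Whitney probability. The gain from
smoothing over pairs is familiar in density estimation, where it yields
root-$n$ pointwise rates \citep{frees1994,ginemason2007}. Our bandwidth range
extends to fits that are not even pointwise consistent.

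For matching of individual units, a fixed number of matches is inefficient
\citep{abadie2006} and makes the bootstrap inconsistent \citep{abadie2008}.
Both defects disappear when the number of matches diverges suitably
\citep{lin2023,linhan2024,viel2025}. With few matches, \citet{holzmann2024}
obtain root-$n$ rates without smoothing parameters, and \citet{hui2026} reduce
variance by rematching. A single match is minimax in the low-smoothness setting
of \citet{armstrong2021}, where bias dominates. We know of no earlier result in
which a single match gives the first-order law of the smoothed two-sample
estimator.

That efficiency and bootstrap consistency can separate at small bandwidths is
known from \citet{cattaneo2022}; see also \citet{cattaneo2018}. The cause there
is bias, whereas here it is variance. Our constant $1/(\ee-1)$ reflects an old
fact of survey sampling: in a sample drawn with replacement, the mean of the
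distinct units varies less than the mean of all draws
\citep{basu1958,raj1958}. Half-sampling is also classical; see \citet{wu1990}.

\subsection{Methodological Challenges and Approach}

In ordinary matching, the weight of a labelled unit is the mass of one Voronoi
cell. Its relative fluctuation does not vanish, and this inflates the variance.
In pair matching, a unit belongs to about $n$ labelled pairs, whose scores are
interleaved with those of the other units. Its weight is a sum of about $n$ cell
masses, and the fluctuations can cancel. However, the $n^2$ cells are generated
by only about $2n$ scores, the same units enter the outer average, and the
estimator is discontinuous in the index. The kernel denominator does not
concentrate, so the ratio cannot be linearised.

We instead bound the effect of deleting two units. A second-order jackknife
inequality, in the line of \citet{efronstein1981}, \citet{bourgain1980} and
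\citet{houdre1997}, then shows that the estimator is close to its H\'ajek
projection. We identify the projection by differentiating the mean along tilted
laws, a finite-sample form of the pathwise-derivative method of
\citet{newey1994}. The mean is found from approximate translation invariance of
the pair scores on short intervals. This replaces smoothness of the regression
function.

\subsection{Contributions and Organization}

The paper has two main results. Theorem~\ref{thm:main} gives a linear expansion
that is uniform over indices, outcome laws, and bandwidths down to zero. It
needs no floor and no single-index model. Theorem~\ref{thm:boot} shows that
multinomial perturbation changes behaviour at the bandwidth exponent $2$, and
gives its limit on each side.

Section~\ref{sec:method} defines the estimators, Section~\ref{sec:theory} states
their first-order theory, and Section~\ref{sec:boot} treats resampling.
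Section~\ref{sec:disc} discusses the scope of the results.
Appendices~\ref{app:A}--\ref{app:C} contain the notation, lemmas and proofs.

\section{Semi-Supervised Estimation by Pair Matching}\label{sec:method}

\subsection{Target and Data Structure}

Arm $r\in\{1,2\}$ consists of a set $\cE_r$ of $M_r$ units, of which a fixed
subset $\cL_r$ of size $n_r$ is labelled. Unit $a$ carries $O_a=(Y_a,X_a)$, and
$Y_a$ is observed only if $a$ is labelled. A generic observation from arm $r$ is
written $O_r=(Y_r,X_r)$, and $n=\min(n_1,n_2)$. For a comparison function $L$
and independent draws from the two arms, the target is
\[
 \Delta=E(H),\qquad H=L(Y_2,Y_1).
\]
For an index $\beta=(\beta_2,\beta_1)$, unit $a\in\cE_r$ has score
$U_a=X_a^\top\beta_r$. A cross-arm pair $i=(a,b)$ has score $S_i=U_a+U_b$ and
mark $H_i=L(Y_a,Y_b)$. We call the pairs in $\cE=\cE_2\times\cE_1$
\emph{recipients} and those in $\cL=\cL_2\times\cL_1$ \emph{donors}.

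\subsection{Kernel and Matching Estimators}

With $K_h(x)=\exp\{-x^2/(2h^2)\}$, define
\begin{equation}\label{eq:est}
 \hm_{\beta,h}(s)=\frac{\sum_{j\in\cL}K_h(S_j-s)H_j}{\sum_{j\in\cL}K_h(S_j-s)},
 \qquad
 \hD(\beta,h)=\frac1{M_1M_2}\sum_{i\in\cE}\hm_{\beta,h}(S_i).
\end{equation}
This is the group estimator of \citet{xutan2026a} with the floor removed. At
$h=0$ it is defined as the limit $h\downarrow0$. Thus $\hm_{\beta,0}(s)$ is the
mark of the donor nearest to $s$, with ties averaged. In the pair-matching
estimator $\hD(\beta,0)$, each labelled pair keeps its own mark and every other
pair copies one mark. It can be computed by sorting the donor scores and
running one binary search per recipient.

\section{Asymptotic Properties}\label{sec:theory}

\subsection{Assumptions}

The covariate dimensions and a constant $A\ge1$ are fixed throughout.

\begin{assumption}[Sampling and boundedness]\label{ass:A}
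The $O_a$ are independent, and identically distributed within each arm.
Moreover $|L|\le1$, $\|X_r\|\le A$, $n_r\le An$ and $n_r\le M_r\le n^A$.
\end{assumption}

\begin{assumption}[Continuous scores in both arms]\label{ass:B}
The index set $\cB$ lies in the unit ball. For $\beta\in\cB$ and $r=1,2$, the
score $X_r^\top\beta_r$ has a density $p_{r,\beta}$ of total variation at most
$A$ on $\mathbb R$. Equivalently,
$\|p_{r,\beta}(\cdot+x)-p_{r,\beta}\|_1\le A|x|$ for all $x$.
\end{assumption}

Assumption~\ref{ass:B} holds for some $A$ if each $X_r$ has a density of bounded
variation and $\|\beta_1\|,\|\beta_2\|$ are bounded away from zero on $\cB$.
Truncated normal covariates are an example. The score densities may jump, and
may vanish anywhere and at any rate.

Let $S_\beta$ be the score of a generic pair and $f_\beta$ its density. Put
$m_\beta(s)=E(H\mid S_\beta=s)$, with $m_\beta=0$ where $f_\beta=0$, and
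\[
 \phi_{Xr,\beta}(X_r)=E\{m_\beta(S_\beta)\mid X_r\}-\Delta,\qquad
 \phi_{Yr,\beta}(O_r)=E\{H-m_\beta(S_\beta)\mid O_r\}.
\]
Their sum is $\psi_r(O_r)=E(H\mid O_r)-\Delta$, which does not depend on
$\beta$. The linear term is
\[
 L_n(\beta)=\sum_{r=1}^2\Bigg\{\frac1{M_r}\sum_{a\in\cE_r}\phi_{Xr,\beta}(X_a)
 +\frac1{n_r}\sum_{a\in\cL_r}\phi_{Yr,\beta}(O_a)\Bigg\}.
\]

\subsection{Uniform Linearity and Efficiency}

\begin{theorem}[Linearity at all small bandwidths]\label{thm:main}
Let Assumptions~\ref{ass:A}--\ref{ass:B} hold and let $\gamma>0$. There is
$n_0$, depending only on $A$, $\gamma$ and the dimensions, such that for
$n\ge n_0$, with probability at least $1-n^{-\gamma}$,
\[
 \big|\hD(\beta,h)-\Delta-L_n(\beta)\big|\le\tfrac12A^2h^2+n^{-5/9}
 \qquad\text{for all }\beta\in\cB,\ 0\le h\le n^{-1/4}.
\]
\end{theorem}

Because the bound is simultaneous, the index and the bandwidth may be chosen
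from the same data. In particular, standardizing the scores only rescales the
bandwidth and needs no separate analysis.

\begin{assumption}[Fitted index and bandwidth]\label{ass:C}
The statistic $\widehat\beta$ takes values in $\cB$ and converges in probability
to some $\beta_0\in\cB$. The statistic $\widehat h$ satisfies
$0\le\widehat h\le\bar h_n$ for a deterministic $\bar h_n=o(n^{-1/4})$. The
variance $\sigma_n^2=\Var\{L_n(\beta_0)\}$ satisfies $\liminf n\sigma_n^2>0$.
\end{assumption}

No rate is required of $\widehat\beta$. Limits are taken with the two arm laws
fixed. Dropping $\beta_0$ from the subscripts, we have
\[
 \sigma_n^2=\sum_{r=1}^2\left\{\frac{\Var(\phi_{Xr})}{M_r}
 +\frac{\Var(\phi_{Yr})}{n_r}+\frac{2\Cov(\phi_{Xr},\phi_{Yr})}{M_r}\right\}.
\]

\begin{corollary}[Normality and efficiency]\label{cor:clt}
Under Assumptions~\ref{ass:A}--\ref{ass:C}, the following hold for
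$\hD=\hD(\widehat\beta,\widehat h)$, and in particular for pair matching.

\emph{(i) Normality.} $E\{\hD-\Delta-L_n(\beta_0)\}^2=o(n^{-1})$ and
$(\hD-\Delta)/\sigma_n\Rightarrow N(0,1)$.

\emph{(ii) Efficiency.} If $E(H\mid X_2,X_1)=m_{\beta_0}(S_{\beta_0})$, then
$\Cov(\phi_{Xr},\phi_{Yr})=0$ and
\begin{equation}\label{eq:eff}
 \sigma_n^2=\sum_{r=1}^2\left[\frac{\Var\{E(\psi_r\mid X_r)\}}{M_r}
 +\frac{E\{\Var(\psi_r\mid X_r)\}}{n_r}\right].
\end{equation}
\end{corollary}

Formula~\eqref{eq:eff} is the variance that \citet{xutan2026a} obtain with
smoothing. It is also the semi-supervised efficiency bound when the two arm laws
are unrestricted; compare \citet{kim2025} and
\citet[Theorem~2]{xutan2026b}. We use the word efficient only in this sense.

\begin{remark}[Both arms must contribute to the score]
Take $\beta_1=0$, a uniform score in arm $2$, and $H=Y_2$ equal to a symmetric
random sign independent of the covariates. Let $M_2/n_2\to\infty$. Pair matching
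is then ordinary matching within arm $2$. Each unit has weight close to the mean
of two adjacent uniform spacings, so the variance is asymptotic to $3/(2n_2)$,
whereas $\sigma_n^2=1/n_2$. This is the inflation found by \citet{abadie2006}.
Thus Assumption~\ref{ass:B} cannot be imposed on one arm only.
\end{remark}

\begin{remark}[Grouped targets]
For a fixed number of independent groups, Corollary~\ref{cor:clt} applies to
each group. An aggregate with fixed weights, not all zero, is therefore
asymptotically normal, and the group variances add with squared weights.
\end{remark}

\section{Perturbation-Based Inference}\label{sec:boot}

\subsection{Multinomial Perturbation and Refitting}

In each of the four strata $\cL_r$ and $\cE_r\setminus\cL_r$, draw as many units
as the stratum contains, with replacement. Let $W_a$ be the number of times that
unit $a$ is drawn, and let $n_r^+$ be the number of $a\in\cL_r$ with $W_a>0$.
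The replicate $\hD^*$ is \eqref{eq:est} computed from the resampled data, with
index $\widehat\beta^*$ and bandwidth $\widehat h^*$. A labelled count enters
both the fit and the outer average, as in \citet{xutan2026a}. We write $E^*$ and
$\Var^*$ for moments given the data.

\begin{assumption}[Refitting]\label{ass:D}
The index $\widehat\beta^*$ takes values in $\cB$ and converges to $\beta_0$ in
probability under the joint law of the data and the counts. Also
$0\le\widehat h^*\le\bar h_n$.
\end{assumption}

This allows any consistent refit, as well as the choice
$\widehat\beta^*=\widehat\beta$.

\subsection{Conditional Validity and Its Failure}

Let $\pi=n_1n_2/(M_1M_2)$ be the fraction of pairs that are labelled.

\begin{theorem}[Transition at the bandwidth exponent $2$]\label{thm:boot}
Let Assumptions~\ref{ass:A}--\ref{ass:C} and~\ref{ass:D} hold, and fix
$\delta>0$.

\emph{(i)} If $\widehat h^*\ge n^{-2+\delta}$, put $\widetilde W_a=W_a$ and
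$s_n^2=\sigma_n^2$.

\emph{(ii)} If $\widehat h^*\le n^{-2-\delta}$, put
$\widetilde W_a=\pi W_a+(1-\pi)(n_r/n_r^+)\one\{W_a>0\}$ for $a\in\cL_r$, and
\[
 s_n^2=\sum_{r=1}^2\left\{\frac{\Var(\phi_{Xr})}{M_r}
 +\Big(\pi^2+\frac{1-\pi^2}{\ee-1}\Big)\frac{\Var(\phi_{Yr})}{n_r}
 +\Big(\pi+\frac{1-\pi}{\ee-1}\Big)\frac{2\Cov(\phi_{Xr},\phi_{Yr})}{M_r}
 \right\}.
\]
In either case $E(\hD^*-\hD-L_n^*)^2=o(n^{-1})$, where
\[
 L_n^*=\sum_{r=1}^2\Bigg\{\frac1{M_r}\sum_{a\in\cE_r}(W_a-1)\phi_{Xr}(X_a)
 +\frac1{n_r}\sum_{a\in\cL_r}(\widetilde W_a-1)\phi_{Yr}(O_a)\Bigg\}.
\]
Moreover, the conditional law of $(\hD^*-\hD)/s_n$ converges weakly to $N(0,1)$
in probability, and $\Var^*(\hD^*)/s_n^2\xrightarrow{p}1$.
\end{theorem}

\begin{remark}[Source of the failure]
A new labelled unit creates new donor scores and captures its own share of the
recipients. A duplicate creates no new score, so at very small bandwidths it
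captures nothing. For unlabelled pairs the perturbation therefore registers only
whether a labelled unit was drawn. The normalized indicator of this event has
limiting variance $1/(\ee-1)$, whereas $W_a$ has limiting variance $1$.
\end{remark}

\subsection{Wald Intervals and Half-Sampling}

\begin{corollary}[Coverage]\label{cor:wald}
In either case of Theorem~\ref{thm:boot}, the interval
$\hD\pm z\{\Var^*(\hD^*)\}^{1/2}$, $z>0$, has coverage
$2\Phi(zs_n/\sigma_n)-1+o(1)$, where $\Phi$ is the standard normal distribution
function. In case \emph{(ii)}, $s_n^2/\sigma_n^2\to1/(\ee-1)$ if
$M_r/n_r\to\infty$ in both arms. In the same case, for any sample sizes, the
single-index condition of Corollary~\ref{cor:clt}\emph{(ii)} gives
\[
 \sigma_n^2-s_n^2=\frac{\ee-2}{\ee-1}\,(1-\pi^2)
 \sum_{r=1}^2\frac{\Var(\phi_{Yr})}{n_r}.
\]
\end{corollary}

With abundant unlabelled data, a nominal $95\%$ interval thus has limiting
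coverage $0.865$. The loss can be almost as large with moderate amounts. If
$M_r=2n_r$ and the outcomes are independent of the covariates, the variance
ratio is $0.608$ and the limiting coverage is $0.874$.

The remedy is to avoid unequal multiplicities. Suppose for simplicity that the
four stratum sizes are even. Half-sampling sets $W_a=2$ on a uniformly chosen
half of each stratum and $W_a=0$ on the rest.

\begin{corollary}[Half-sampling]\label{cor:half}
Under Assumptions~\ref{ass:A}--\ref{ass:C} and~\ref{ass:D}, half-sampling
satisfies the conclusions of Theorem~\ref{thm:boot} with $\widetilde W_a=W_a$
and $s_n=\sigma_n$, with no lower bound on $\widehat h^*$. Its Wald intervals
have asymptotically nominal coverage.
\end{corollary}

\section{Conclusions and Discussion}\label{sec:disc}

When both arms have continuous scores, forming all pairs already supplies the
averaging for which a bandwidth is normally used. One match per pair gives the
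same first-order law as kernel imputation, whatever the outcome regression.
Multinomial perturbation does depend on the bandwidth, although only at the much
smaller scale $n^{-2}$.

The results have limits. Theorem~\ref{thm:main} covers $h=n^{-2+o(1)}$, but we
have not determined the multinomial limit in that window. The index must be
fitted separately, since a leave-in least-squares criterion vanishes identically
at $h=0$. Without the single-index condition we prove normality and valid
inference, but claim no gain over the supervised estimator. We assume that $M_r$
grows at most polynomially, which \citet{xutan2026a} do not. Finally, the
exponent $5/9$ is not claimed to be sharp, and we report no finite-sample
experiments.

\appendix

\section{Notation and Conventions}\label{app:A}

\subsection{Stochastic Order and Weighted Estimators}

Put
\[
 \ell=\log n,\qquad \tau=n^{-2/3},\qquad \mu=n^{-4/3}.
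\]
Constants $c,C>0$ depend only on $A$ and the dimensions, and $n$ is large. A
quantity is \emph{negligible} if it is $O(n^{-\gamma})$ for every $\gamma$. An
event holds \emph{with overwhelming probability} (w.o.p.) if its complement has
negligible probability. As in random matrix theory, $\xi\prec B$ or
$\xi=O_\prec(B)$ means that $|\xi|\le n^\varepsilon B$ w.o.p.\ for every
$\varepsilon>0$. All such statements are uniform in the laws, indices,
bandwidths, weights and tilts, so polynomially many of them hold simultaneously.
If $|\xi|\le n^C$ and $B\ge n^{-C}$ is deterministic, then $\xi\prec B$ is
equivalent to $\|\xi\|_q\prec B$ for every fixed $q$. Negligible additive terms
are omitted.

Pairs are treated as two-element sets. The letters $a,b$ denote units, $i$ a
recipient and $j$ a donor. To cover resampling, fix integers $0\le w_a\le\ell$
with $\sum_{\cL_r}w_a=n_r$ and $\sum_{\cE_r}w_a=M_r$. Units of weight zero are
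discarded, leaving $n_r^+\ge n_r/\ell$ labelled units in arm $r$. For
$i=\{a,b\}$ put $w_i=w_aw_b$ and $q_i=w_i/(M_1M_2)$. Then $\sum_\cE q_i=1$ and
$\sum_\cL q_i=\pi$. Define
\[
 D(s)=\sum_jw_jK_h(S_j-s),\qquad
 \hm(s)=\sum_j\frac{w_jK_h(S_j-s)}{D(s)}H_j,\qquad
 \hD^w=\sum_iq_i\hm(S_i).
\]
The coefficient of $H_j$ is the \emph{share} of donor $j$ at $s$. A superscript
$Z$, for a set $Z$ of units, means that all pairs meeting $Z$ are omitted. The
$q_i$ are not renormalized after an omission.

For a fixed $0<\delta\le1/4$ we consider three cases:
\[
 \begin{array}{lll}
 \text{(a)}& w\equiv1,\quad 0\le h\le n^{-1/4},\quad \delta=1/4, & v_a=1;\\
 \text{(b)}& n^{-2+\delta}\le h\le n^{-1/4}, & v_a=w_a;\\
 \text{(c)}& 0\le h\le n^{-2-\delta}, & v_a=(n_r/n_r^+)\one\{w_a>0\}.
 \end{array}
\]
Here $v_a$ is defined for $a\in\cL_r$, and $\sum_{\cL_r}v_a=n_r$. The weighted
linear term is $L_n^w(\beta)=\sum_a\eta_a$, where for $a\in\cE_r$
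\[
 \eta_a=\frac{w_a}{M_r}\phi_{Xr,\beta}(X_a)
 +\one\{a\in\cL_r\}\frac{\pi w_a+(1-\pi)v_a}{n_r}\phi_{Yr,\beta}(O_a).
\]
Note that $|\eta_a|\le C\ell/n$. When $\beta$ is fixed we drop it from the
notation. The $N(0,h^2)$ density is denoted by $\kappa_h$.

\subsection{Tilted Laws}

Choose one arm and, for its units, centred functions $\zeta_a(O_a)$ with
$|\zeta_a|\le1$. Set $\zeta_a=0$ in the other arm. For $|t|\le1/2$, let $P_t$
have density $\prod_a(1+t\zeta_a)$ with respect to the true law $P_0$. Under
$P_t$ the unit scores are independent, with densities bounded by $A$. Let $f_i$
be the $P_t$-density of $S_i$, and let $g_i(s)=f_i(s)E_t(H_i\mid S_i=s)$. These
functions vanish outside $[-2A,2A]$, and
\begin{equation}\label{eq:dens}
 f/2\le f_i\le3f/2,\qquad |g_i|\le f_i,\qquad |f_i(s)-f_i(s')|\le A^2|s-s'|.
\end{equation}
The last bound holds because $f_i$ is the convolution of a bounded density with
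the density of the untilted arm. With $v_j=v_av_b$ for $j=\{a,b\}$, put
\[
 \bar f=\sum_j\frac{v_jf_j}{n_1n_2},\qquad
 \bar g=\sum_j\frac{v_jg_j}{n_1n_2},\qquad \bar m=\frac{\bar g}{\bar f},\qquad
 \Xi(t)=\sum_{i\in\cL}q_i\int g_i+\sum_{i\notin\cL}q_i\int\bar mf_i,
\]
where $0/0=0$. In cases (a) and (b), $\Xi(t)=\sum_iq_i\int\bar mf_i$.

\section{Auxiliary Lemmas}\label{app:B}

\subsection{Moment Inequalities}

We use the inequalities of \citet{rosenthal1970} for independent $\xi_a$ and
$q\ge2$. They bound $E|\sum\xi_a|^q$ by
$C_q\{(\sum E\xi_a)^q+\sum E\xi_a^q\}$ for nonnegative variables, and by
$C_q\{(\sum E\xi_a^2)^{q/2}+\sum E|\xi_a|^q\}$ for centred variables. The next
two lemmas are versions of known tools, from \citet{gine2000} and
\citet{bourgain1980} respectively. We include their short proofs.

\begin{lemma}[Sums over pairs]\label{lem:pair}
Let $\xi_a$ be independent, and let $\mathcal A,\mathcal A'$ be possibly
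overlapping index sets of sizes at most $N,N'\le n^C$. Suppose that
$0\le\Psi\le B_0$. For $a\ne b$, suppose that $\Psi(\xi_a,\xi_b)$ has mean at
most $B_2$, and conditional mean at most $B_1$ given either argument. Then
\[
 \sum_{a\in\mathcal A,\ b\in\mathcal A',\ a\ne b}\Psi(\xi_a,\xi_b)
 \prec NN'B_2+(N+N')B_1+B_0.
\]
\end{lemma}

\begin{proof}
First let the sets be disjoint, and put $R_a=\sum_b\Psi(\xi_a,\xi_b)$. Apply
Rosenthal's inequality given $\xi_{\mathcal A'}$. It bounds the $q$th moment of
the sum by $C_q$ times
$E\{\sum_aE(R_a\mid\xi_{\mathcal A'})\}^q+\sum_aER_a^q$. A second application,
to the sums over $b$, bounds this by $C_q$ times
\[
 (NN'B_2)^q+N'(NB_1)^q+N(N'B_1)^q+NN'B_0^q.
\]
Now use Markov's inequality with $q$ large. For overlapping sets, colour the
indices red or blue by fair coins. The sum is four times the average, over
colourings, of the sum with $a$ red and $b$ blue. Minkowski's inequality gives
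the same moment bound.
\end{proof}

\begin{lemma}[Second-order jackknife]\label{lem:jack}
Let $T$ be a bounded function of independent $O_1,\ldots,O_N$. Let $T^a$ and
$T^{ab}$ be bounded functions that do not involve $O_a$ and $(O_a,O_b)$
respectively, and put $\nabla_{ab}T=T-T^a-T^b+T^{ab}$. For $q\ge2$,
\[
 \Big\|T-ET-\sum_a\{E(T\mid O_a)-ET\}\Big\|_q
 \le(q-1)^2\Big\|\Big\{\sum_{a<b}(\nabla_{ab}T)^2\Big\}^{1/2}\Big\|_q.
\]
\end{lemma}

\begin{proof}
Let $\Pi_b$ keep the Hoeffding components whose largest index is $b$, and let
$\Pi_a'$ keep those whose smallest index is $a$. These are the martingale
difference operators of the forward and backward filtrations. The variable on
the left equals $\sum_{a<b}\Pi_b\Pi_a'T=\sum_{a<b}\Pi_b\Pi_a'\nabla_{ab}T$.

For Hilbert-valued $F$ and $1/q+1/q'=1$, \citet{burkholder1988} gives
$\|(\sum_b|\Pi_bF|^2)^{1/2}\|_{q'}\le(q-1)\|F\|_{q'}$. By duality,
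$\|\sum_b\Pi_bF_b\|_q\le(q-1)\|(\sum_b|F_b|^2)^{1/2}\|_q$ for arbitrary $F_b$.
The same holds for $\Pi'$. Apply this first with
$F_b=\sum_{a<b}\Pi_a'\nabla_{ab}T$. Then apply it for $\Pi'$, with the vectors
$(\one\{a<b\}\nabla_{ab}T)_b$.
\end{proof}

\subsection{Local Counts and Deletion Bounds}

In Lemmas~\ref{lem:cell}--\ref{lem:point}, $\beta\in\cB$ and $h>0$ are fixed.
For an interval $I$ put $\lambda_I=n^2\int_If$. Call $I$ a \emph{cell} if
$|I|\ge h$ and $\lambda_I\ge\ell^7$, with equality in at least one of the two.
Call a cell \emph{dense} if $\int_If\ge\tau|I|$. Its \emph{window} $J_I$ is the
set of points within distance $\ell|I|$ of $I$. Every cell has $|I|\ge n^{-2}$,
and a dense cell satisfies
\begin{equation}\label{eq:dense}
 |I|\le\mu\lambda_I,\qquad \lambda_I\ge\ell^7(1+n|I|)/2.
\end{equation}

\begin{lemma}[Shares in a dense cell]\label{lem:cell}
Let $I$ be a dense cell. Under $P_t$, w.o.p.\ $I$ contains a donor score and
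\begin{equation}\label{eq:share}
 \min\left\{1,\frac{\ell^2K_h(y-s)}{D^Z(s)}\right\}
 \le\frac{C\ell^7}{\lambda_I}\one\{y\in J_I\}+\ee^{-\ell^2/4}
\end{equation}
for all $s\in I$, all $y\in\mathbb R$, and all sets $Z$ of at most four units.
Moreover $\sum_iq_i\one\{S_i\in I\}\prec\lambda_I/n^2$.
\end{lemma}

\begin{proof}
Use Chernoff's bound on a grid of $O(n^2)$ intervals. It shows that w.o.p.\ no
interval of length $|I|$ contains more than $B=C\ell^2(1+n|I|)$ labelled scores
of either arm. Each unit then contributes at most $\ell^2B$ to
$R=\sum_jw_j\one\{S_j\in I\}$.

Given scores in arm $2$ with this property, $R$ is a sum of independent terms in
$[0,\ell^2B]$. Its conditional mean is itself a sum of independent terms in
$[0,\ell^2B]$, with expectation at least $\lambda_I/2$. By \eqref{eq:dense},
$\lambda_I/(\ell^2B)\ge c\ell^3$. Two lower-tail Chernoff bounds therefore give
$R\ge\lambda_I/8$ w.o.p. Deleting four units lowers $R$ by $o(\lambda_I)$, so
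$D^Z(s)\ge c\lambda_IK_h(|I|)$ for $s\in I$.

Since $|I|\ge h$, this gives \eqref{eq:share} for $y\notin J_I$. It also gives
\eqref{eq:share} for $y\in J_I$ when $|I|=h$. Otherwise $\lambda_I=\ell^7$, and
the bound on $J_I$ is trivial. The last claim follows from \eqref{eq:dense} and
Lemma~\ref{lem:pair} with $(B_0,B_1,B_2)=(1,A|I|,2\lambda_I/n^2)$.
\end{proof}

Starting at $-2A$, cut off consecutive half-open cells, each as short as
possible, until the remaining $f$-mass is below $\ell^7/n^2$. Let $G$ be the
union of the dense cells obtained. Then $\int_{G^c}f\le C\tau$. Define
\[
 T=\sum_iq_i\one\{S_i\in G\}\hm(S_i),
\]
and define $T^a,T^{ab}$ by omitting pairs, both as recipients and as donors.

\begin{lemma}[Deleting one or two units]\label{lem:del}
\emph{(i)} For all data, $\sum_{a<b}|\nabla_{ab}T|\le19$. Also
$E_t|\hD^w-T|\le C\tau$.

\emph{(ii)} Under $P_0$, we have $\hD^w-T\prec\tau$, $T-T^a\prec n^{-1}$ and
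$\sum_{a<b}(\nabla_{ab}T)^2\prec\mu$.
\end{lemma}

\begin{proof}
(i) Fix $s$. Let $\theta_a$ be the total share of the donors containing $a$, and
let $\theta_a^b$ be that share after deleting $b$. Let $\theta_{ab}$ be the
share of the donor $\{a,b\}$, or zero if there is no such donor. Then
$|\hm-\hm^a|\le2\theta_a$.

Consider the donors containing only $a$, only $b$, and both. Let $x,y,z$ be
their contributions to $D(s)$, divided by $D^{ab}(s)$. Let
$\alpha_1,\alpha_2,\alpha_3\in[-2,2]$ be their weighted mean marks minus
$\hm^{ab}(s)$. Then
\[
 \nabla_{ab}\hm=\frac{x\alpha_1+y\alpha_2+z\alpha_3}{1+x+y+z}
 -\frac{x\alpha_1}{1+x}-\frac{y\alpha_2}{1+y}
 =\alpha_3\theta_{ab}-\alpha_1\theta_b\theta_a^b-\alpha_2\theta_a\theta_b^a.
\]
Hence, with shares evaluated at $S_i$, recipient $i$ contributes to
$|\nabla_{ab}T|$ at most $q_i\one\{S_i\in G\}$ times
\begin{equation}\label{eq:three}
 \begin{cases}
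 2(\theta_{ab}+\theta_a\theta_b^a+\theta_b\theta_a^b),&a,b\notin i,\\
 2\theta_b,&a\in i,\ b\notin i\quad\text{(and symmetrically)},\\
 1,&i=\{a,b\}.
 \end{cases}
\end{equation}
We have $\sum_a\theta_a=\sum_{b\ne a}\theta_b^a=2$ and
$\sum_{a<b}\theta_{ab}=1$. Summed over $a<b$, the three lines give at most $10$,
$8$ and $1$. The second claim follows from \eqref{eq:dens}.

(ii) Lemma~\ref{lem:pair} with $(B_0,B_1,B_2)=(1,1,C\tau)$ gives
\begin{equation}\label{eq:bad}
 \sum_iq_i\one\{S_i\notin G\}\prec\tau,
\end{equation}
which proves the first claim.

Each point $y$ lies in $O(\ell^2)$ windows of cells in the partition. To see
this, list the cells on one side of $y$ whose windows contain $y$. Their
distances from $y$ grow by factors of at least $1+1/\ell$, and from the second
onwards they lie in $[n^{-2},C\ell]$. Sums over $I$ now run over the dense cells
of the partition. By Lemma~\ref{lem:cell}, uniformly in $y$,
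\begin{equation}\label{eq:onedonor}
 \sum_I\lambda_I^{-1}\one\{y\in J_I\}\sum_iq_i\one\{S_i\in I\}\prec n^{-2}.
\end{equation}
With \eqref{eq:share}, this shows that each donor has total coefficient
$O_\prec(n^{-2})$ in $T$. A unit lies in $O(n)$ donors, and in recipients of
total weight at most $\ell/n$. Thus $T-T^a\prec n^{-1}$.

For second differences put $\Psi(x,y)=\sum_I\lambda_I^{-1}\one\{x,y\in J_I\}$.
Since $|J_I|\le3\ell\mu\lambda_I$ by \eqref{eq:dense},
\begin{equation}\label{eq:Psi}
 \int\Psi(x,y)\,dy\prec\mu,\qquad \Psi(x,y)\prec\min\{1,\mu/|x-y|\}.
\end{equation}
Fix $a\ne b$. Let $\cE(a)$ and $\cL(a)$ be the recipients and donors that contain
$a$, other than $\{a,b\}$, and define $\cE(b),\cL(b)$ likewise. For two families
of pairs, let $\Sigma(\cdot,\cdot)$ be the sum of $\Psi(S_i,S_j)$ over their
product. The pair $\{a,b\}$, as donor or recipient, contributes
$O_\prec(n^{-2})$ through \eqref{eq:three}. Bounding the other shares by
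Lemma~\ref{lem:cell} gives
\[
 \nabla_{ab}T\prec\frac{1+\Sigma\{\cL(a),\cL(b)\}}{n^2}
 +\frac{\Sigma\{\cE(a),\cL(b)\}+\Sigma\{\cL(a),\cE(b)\}}{M_1M_2}.
\]
Condition on $U_a,U_b$. The summands are $\Psi(U_a+U_{a'},U_b+U_{b'})$, with
partners $a',b'\notin\{a,b\}$. For $a'\ne b'$, apply Lemma~\ref{lem:pair} with
$B_0\prec1$ and $B_1,B_2\prec\mu$. In each sum $NN'$ is at most a constant times
the normalizer, so these terms contribute $O_\prec(\mu)$.

Terms with $a'=b'$ occur only if $a$ and $b$ are in the same arm $r$. There are
$O(n)$ of them. By \eqref{eq:Psi}, each is $O_\prec(\vartheta_{ab})$, where
$\vartheta_{ab}=\min\{1,\mu/|U_a-U_b|\}$. Therefore
\[
 \nabla_{ab}T\prec\mu+c_{ab}\vartheta_{ab}.
\]
Here $c_{ab}=1/n$ for two labelled units of the same arm, $c_{ab}=1/M_r$ for one
labelled and one unlabelled unit of arm $r$, and $c_{ab}=0$ otherwise.
Separating the pairs according to which of the two terms is larger, we get
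\[
 \sum_{a<b}(\nabla_{ab}T)^2\prec\mu\sum_{a<b}|\nabla_{ab}T|
 +\sum_{a<b}c_{ab}^2\vartheta_{ab}^2.
\]
The first term is at most $19\mu$. For the second, apply Lemma~\ref{lem:pair} to
$\vartheta^2$ with $B_0=1$ and $B_1=B_2=4A\mu$. This gives the order
$n^{-2}(n^2\mu+1)+\sum_rM_r^{-2}(M_rn\mu+1)\le C\mu$.
\end{proof}

\subsection{Mean and First Projections}

\begin{lemma}[Mean under tilting]\label{lem:mean}
In cases \emph{(a)--(c)},
\[
 |E_0\hD^w-\Delta|\le\tfrac12A^2h^2+O_\prec(\tau),\qquad
 E_t\hD^w-\Xi(t)\prec n^{-\delta}.
\]
\end{lemma}

\begin{proof}
Fix a recipient $i$, and write $O_i$ for the observations of its two units.
Expectations are under $P_t$.

\emph{Step 1: a ratio expansion in cases (a) and (b).} Here $v=w$. Put
$\varepsilon_h=n^{-1}+(n^2h)^{-1}$, $d=\kappa_h*\bar f$ and
$\bar m_h=(\kappa_h*\bar g)/d$. At a fixed $s$ let
\[
 \widehat d=\frac1{n_1n_2}\sum_jw_j\kappa_h(S_j-s),\qquad
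 \widehat u=\widehat d\,\{\hm(s)-\bar m_h(s)\}.
\]
Then $E\widehat d=d$ and $E\widehat u=0$. Only donors sharing a unit are
correlated. A kernel term is at most $1/h$, and has conditional mean at most $A$
given one of its units. Hence both variances are $O_\prec(\varepsilon_hd)$.
Since $|\widehat u/\widehat d|\le2$, the identity
\[
 \frac{\widehat u}{\widehat d}=\frac{\widehat u}{d}
 -\frac{\widehat u(\widehat d-d)}{d^2}
 +\frac{\widehat u}{\widehat d}\,\frac{(\widehat d-d)^2}{d^2}
\]
gives $E\hm(s)-\bar m_h(s)\prec\varepsilon_h/d(s)$.

To evaluate at $s=S_i$, compute $\hm'$ and $\widehat d'$ after replacing the
labelled units of $i$, in the donors, by independent copies. Let $R$ be the
total contribution of the donors meeting $i$ to $\widehat d$ and $\widehat d'$.
Then $E(R\mid O_i)\prec\varepsilon_h$, and
$|\hm-\hm'|\le4R/d+2\cdot\one\{\widehat d'<d/2\}$. By Chebyshev's inequality,
this difference has conditional mean $O_\prec(\varepsilon_h/d)$. On any interval
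$I$ of length $h$ we have $d\ge ch^{-1}\int_If$, so $\int f_i/d\le C$. Therefore
\begin{equation}\label{eq:ratio}
 E\hm(S_i)=\int\bar m_hf_i+O_\prec(\varepsilon_h).
\end{equation}

At $t=0$ we have $\int\bar m_h(\kappa_h*f)=\Delta$, and so
$|\int\bar m_hf-\Delta|\le\|f-\kappa_h*f\|_1$. A second difference of
$f=p_1*p_2$ is a convolution of two first differences. Thus
$\|f(\cdot+x)+f(\cdot-x)-2f\|_1\le A^2x^2$, which yields
$\|f-\kappa_h*f\|_1\le A^2h^2/2$.

For general $t$ put $Q=(\kappa_h*f_i)/d\le3$. By \eqref{eq:dens},
$|\bar f(s)Q(s+x)-f_i(s)|\le C(h+|x|)$. Hence
\[
 \int\bar m_hf_i=\int\bar m_h(\kappa_h*f_i)+O(h)
 =\int\bar m\bar f\,(\kappa_h*Q)+O(h)=\int\bar mf_i+O(h).
\]
Now average \eqref{eq:ratio} with the weights $q_i$. This proves both claims when
$h\ge\mu$, since then $\varepsilon_h\le2\tau$. It also proves the second claim
throughout case (b). From now on let $h\le\mu$.

\emph{Step 2: separating a donor from its competitors.} If $f(s)\ge2\tau$, the
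shortest cell starting at $s$ is dense. Its length $\rho$ and its value
$\lambda=\lambda_I$ satisfy
\[
 \rho\asymp h+\frac{\ell^7}{n^2f(s)}\prec\mu,\qquad \lambda\asymp n^2\rho f(s).
\]
Indeed $f$ is Lipschitz, so $f\sim f(s)$ within distance $\ell^2\rho$ of $s$. Let
$J$ be the window of this cell. Put $\iota=w_i\one\{i\in\cL\}$ and, for
deterministic $s$ and $x$,
\[
 z(s)=E\frac{\iota}{\iota+D(s)},\qquad
 k_j(x,s)=E\frac{w_jK_h(x)}{\iota+w_jK_h(x)+D(s)},\qquad
 \Gamma_j(s)=\int k_j(x,s)\,dx.
\]
All integrals in $x$ are over $[-4A,4A]$. By \eqref{eq:share},
$k_j(x,s)\prec\lambda^{-1}\one\{s+x\in J\}$. We claim that, when $S_i=s$ and
$f(s)\ge2\tau$,
\begin{equation}\label{eq:palm}
 E\{\hm(S_i)\mid O_i\}=z(s)H_i+\sum_j\int k_j(x,s)g_j(s+x)\,dx
 +O_\prec\Big(\frac1{nf(s)}\Big).
\end{equation}

Take a donor $j$ disjoint from $i$, with $S_j=s+x$, and let $Z=i\cup j$. Put
$F(y)=w_jK_h(x)/\{\iota+w_jK_h(x)+y\}$. Both the share of $j$ and the variable
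averaged in $k_j$ have the form $F(D^Z+R)$, where $R$ is a sum of kernel terms of
donors meeting $Z$. Let $\nu$ count those donors in $R$ whose scores lie in $J$.
The variable $D^Z(s)$ is independent of the units in $Z$, and \eqref{eq:share}
gives
\[
 0\le F(D^Z)-F(D^Z+R)\le F(D^Z)\min(1,R/D^Z)
 \prec\lambda^{-2}\one\{s+x\in J\}\,\nu.
\]
For the share of $j$, we have
$E(\one\{S_j\in J\}\nu\mid O_i)\prec\rho f(s)\cdot n\rho+\rho^2$. The first term
comes from donors with a unit outside $Z$. The second comes from the at most two
donors joining a unit of $i$ to a unit of $j$, and is smaller. For $k_j$, we have
$E\nu\prec n\rho$ and $\int_J|g_j|\prec\rho f(s)$. Replacing $F(D^Z+R)$ by
$F(D^Z)$ on both sides of \eqref{eq:palm}, for all such $j$, therefore costs
\[
 O_\prec\{n^2\lambda^{-2}n\rho^2f(s)\}=O_\prec\{1/(nf(s))\}.
\]
After this replacement the terms for $j$ on the two sides are equal.

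The same comparison with $Z=i$ shows that the expected share of $i$ itself is
$z(s)+O_\prec(n\rho/\lambda)$. The remaining $O(n)$ terms on either side involve
donors meeting $i$, and total $O_\prec(n\rho/\lambda)$. Since
$n\rho/\lambda\asymp1/\{nf(s)\}$, this proves \eqref{eq:palm}.

Apply \eqref{eq:palm} with $H\equiv1$. Replacing $f_j(s+x)$ by $f_j(s)$ costs
$O_\prec(n^2\rho^2/\lambda)=O_\prec\{\mu/f(s)\}$. Hence
\begin{equation}\label{eq:norm}
 z(s)+\sum_j\Gamma_j(s)f_j(s)=1+O_\prec\Big(\frac1{nf(s)}\Big).
\end{equation}

\emph{Step 3: moving the shift off $g_j$.} Let $\chi=(f_i-6\tau)_+$. This
function is Lipschitz, vanishes unless $f\ge4\tau$, and satisfies
$\|f_i-\chi\|_1\le C\tau$. A change of variable gives
\[
 \iint\chi(s)k_j(x,s)g_j(s+x)\,dx\,ds
 =\iint\chi(s-x)k_j(x,s-x)g_j(s)\,dx\,ds.
\]
We compare the right side with $\int\chi\Gamma_jg_j$. Both integrands are
negligible unless $f(s)\ge3\tau$, $f(s-x)\ge3\tau$ and $|x|\le C\ell\rho$. In
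that range $\rho$ and $\lambda$ have the same order at $s$ and at $s-x$, and we
claim that
\begin{equation}\label{eq:shift}
 k_j(x,s-x)-k_j(x,s)\prec n^2\rho^2/\lambda.
\end{equation}
Indeed, $D(s-x)$ is $D(s)$ computed after adding $x$ to all scores in the
untilted arm. By Assumption~\ref{ass:B}, each shifted score can be coupled with
an unshifted one so that they differ with probability at most $A|x|$. Do this
independently across units and independently of the other arm. Let $J'$ be an
interval of length $C\ell\rho$ that contains both windows, recentred at $s$. The
other arm has bounded densities. So the probability that some altered donor has
its score in $J'$, in either array, is at most $Cn^2|x||J'|\prec n^2\rho^2$. On
this event both ratios are $O_\prec(\lambda^{-1})$. Off it, \eqref{eq:share}
shows that the two denominators agree up to a negligible relative error. This
proves \eqref{eq:shift}.

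By \eqref{eq:shift} and the Lipschitz property of $\chi$, the error of the
comparison, summed over $j$, is
\[
 \prec\int_{f\ge3\tau}n^2f\rho\Big(\frac\rho\lambda
 +f\frac{n^2\rho^2}\lambda\Big)ds\prec\mu+n^2\mu^2\le2\tau.
\]
Integrating \eqref{eq:palm} now gives
\begin{equation}\label{eq:mean}
 E\hm(S_i)=\int\chi\Big(z\frac{g_i}{f_i}+\sum_j\Gamma_jg_j\Big)+O_\prec(\tau).
\end{equation}

\emph{Step 4: evaluation.} At $t=0$ every pair has $g=mf$. Then \eqref{eq:norm}
and \eqref{eq:mean} give $E\hm(S_i)=\Delta+O_\prec(\tau)$, which is the first
claim.

In case (a), $\Gamma_j$ does not depend on $j$. By \eqref{eq:norm}, the integral
in \eqref{eq:mean} is $\int\{zg_i+(1-z)\bar mf_i\}+O_\prec(\tau)$. For
$i\notin\cL$ we have $z=0$. For $i\in\cL$ the function $z$ does not depend on
$i$, and $\sum_\cL\bar mf_i=\sum_\cL g_i$. Averaging over $i$ gives $\Xi(t)$.

In case (c), first let $i\in\cL$. Then $\iota\ge1$, so $\Gamma_j\le3w_jh$ and
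$\sum_j\Gamma_jf_j\prec n^2h\le n^{-\delta}$. By \eqref{eq:norm} and
\eqref{eq:mean}, $E\hm(S_i)=\int g_i+O_\prec(n^{-\delta})$. Next let
$i\notin\cL$, so that $z=0$. Define $\Gamma$ as $\Gamma_j$ with the factor $w_j$
replaced by $1$ and $D$ unchanged. With $x_j=h(2\log w_j)^{1/2}$,
\[
 K_h(x)\le w_jK_h(x)\le K_h(|x|-x_j)\qquad\text{for }|x|\ge x_j.
\]
Thus $0\le\Gamma_j-\Gamma\le2x_j$. Replacing every $\Gamma_j$ by $\Gamma$ in
\eqref{eq:norm} and \eqref{eq:mean} costs $O_\prec(n^{-\delta})$. Since
$\bar m=\sum_jg_j/\sum_jf_j$ in this case, we obtain
$E\hm(S_i)=\int\bar mf_i+O_\prec(n^{-\delta})$.
\end{proof}

\begin{lemma}[Expansion at a fixed index and bandwidth]\label{lem:point}
In cases \emph{(a)--(c)}, under $P_0$,
\[
 |\hD^w-\Delta-L_n^w|\le\tfrac12A^2h^2+O_\prec(n^{-1/2-\delta/4}).
\]
\end{lemma}

\begin{proof}
Put $\xi_a=E(T\mid O_a)-ET-\eta_a$. Since $\mu^{1/2}=\tau$,
Lemmas~\ref{lem:jack}, \ref{lem:del} and~\ref{lem:mean} bound the left side by
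$A^2h^2/2+|\sum_a\xi_a|+O_\prec(\tau)$. It remains to bound $\sum_a\xi_a$.

The derivative of $E_tT$ at $0$ is $\sum_aE\{\zeta_a(\xi_a+\eta_a)\}$. Its second
derivative at $t$ is $\sum_{a\ne b}E_t(T\widetilde\zeta_a\widetilde\zeta_b)$,
where $\widetilde\zeta_a=\zeta_a/(1+t\zeta_a)$. These variables are bounded by
$2$ and centred under $P_t$, so $T$ may be replaced by $\nabla_{ab}T$ in each
term. Lemma~\ref{lem:del}(i) then gives
\[
 E_tT=E_0T+t\sum_aE\{\zeta_a(\xi_a+\eta_a)\}+O(t^2).
\]

Next we expand $\Xi$. Let $a$ be the member of $i$ in the tilted arm $r$. Then
$g_i=mf_i+t\epsilon_i$, where
$\epsilon_i(s)=f(s)E_0[\zeta_a\{H_i-m(S_i)\}\mid S_i=s]$. We have
\[
 |\epsilon_i|\le2f,\qquad \int\epsilon_i=E(\zeta_a\phi_{Yr}),\qquad
 \int mf_i=\Delta+tE(\zeta_a\phi_{Xr}).
\]
Also $\bar m=m+t\sum_jv_j\epsilon_j/(n_1n_2\bar f)$ and $f_i/\bar f=1+O(t)$ on
$\{f>0\}$. Hence
\begin{align*}
 \Xi(t)&=\sum_iq_i\int mf_i+t\sum_{i\in\cL}q_i\int\epsilon_i
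 +t(1-\pi)\sum_j\frac{v_j}{n_1n_2}\int\epsilon_j+O(t^2)\\
 &=\Delta+t\sum_aE(\zeta_a\eta_a)+O(t^2).
\end{align*}
Subtract the two expansions, and use Lemmas~\ref{lem:del}(i) and~\ref{lem:mean}.
This gives $t\sum_aE(\zeta_a\xi_a)\prec n^{-\delta}+t^2$. In each arm in turn,
choose
\[
 t=n^{-\delta/2},\qquad
 \zeta_a=\tfrac12(\operatorname{sign}\xi_a-E\operatorname{sign}\xi_a).
\]
We obtain $\sum_aE|\xi_a|\prec n^{-\delta/2}$.

Finally, $\|\xi_a+\eta_a\|_q\le2\|T-T^a\|_q$, so $\xi_a\prec n^{-1}$. Therefore
$\sum_aE\xi_a^2\prec n^{-1-\delta/2}$. The $\xi_a$ are independent and centred,
and Rosenthal's inequality with $q$ large gives
$\sum_a\xi_a\prec n^{-1/2-\delta/4}$.
\end{proof}

\subsection{Uniformity in the Index and Bandwidth}

Write $\phi_{Xr,\beta}(x)=\varphi_{r,\beta}(x^\top\beta_r)$, where
$\varphi_{r,\beta}(u)=\int m_\beta(s)p_{3-r,\beta}(s-u)\,ds-\Delta$. By
Assumption~\ref{ass:B}, $\varphi_{r,\beta}$ is $A$-Lipschitz and bounded by $2$.
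Since $\phi_{Yr,\beta}=\psi_r-\phi_{Xr,\beta}$,
\begin{equation}\label{eq:ca}
 L_n^w(\beta)-L_n^w(\beta')=\sum_r\sum_{a\in\cE_r}
 c_a(\phi_{Xr,\beta}-\phi_{Xr,\beta'})(X_a),
\end{equation}
where $c_a=w_a/M_r-\one\{a\in\cL_r\}\{\pi w_a+(1-\pi)v_a\}/n_r$.

\begin{lemma}[Continuity in the index]\label{lem:index}
\emph{(i)} For $\beta,\beta'\in\cB$,
$\int|\varphi_{r,\beta}-\varphi_{r,\beta'}|\,p_{r,\beta'}
\le C\|\beta-\beta'\|^{1/2}$.

\emph{(ii)} For fixed arm laws and $\beta_0\in\cB$, there is a bounded function
$\omega$ with $\omega(0+)=0$ such that
\[
 \Big\|\sup_{\beta\in\cB,\ \|\beta-\beta_0\|\le\epsilon}
 |L_n^w(\beta)-L_n^w(\beta_0)|\Big\|_4
 \le\omega(\epsilon)\Big(\sum_ac_a^2\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
(i) Put $\epsilon=\|\beta-\beta'\|^{1/2}$. Convolution with $\kappa_\epsilon$
moves each arm density by at most $A\epsilon$ in $L_1$. The two smoothed
densities differ by at most $A\epsilon$ in $L_1$, because the scores differ by at
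most $A\epsilon^2$. Thus $\|p_{r,\beta}-p_{r,\beta'}\|_1$ and
$\|f_\beta-f_{\beta'}\|_1$ are $O(\epsilon)$.

Let $\varsigma$ be the sign of $\varphi_{r,\beta}-\varphi_{r,\beta'}$, and put
$\chi=(\varsigma p_{r,\beta'})*p_{3-r,\beta'}$. The integral to be bounded equals
$\int(m_\beta-m_{\beta'})\chi+O(\epsilon)$. The function $\chi$ is Lipschitz and
$|\chi|\le f_{\beta'}$. Hence $Q=\chi/(f_{\beta'}+\epsilon)$ is bounded by $1$
and $C/\epsilon$-Lipschitz. Both $Qf_\beta$ and $Qf_{\beta'}$ are within
$C\epsilon$ of $\chi$ in $L_1$. The integral is therefore
$E[H\{Q(S_\beta)-Q(S_{\beta'})\}]+O(\epsilon)=O(\epsilon)$.

(ii) The functions $\phi_{Xr,\beta}$ are centred and uniformly Lipschitz. By (i),
they converge to $\phi_{Xr,\beta_0}$ in mean as $\beta\to\beta_0$. They therefore
converge uniformly on the compact support of $X_r$. As bounded Lipschitz
functions of one linear form, they have uniform metric entropy $O(1/u)$ at scale
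$u$. By Hoeffding's inequality, \eqref{eq:ca} has sub-Gaussian increments for the
uniform distance multiplied by $C(\sum c_a^2)^{1/2}$. Since $u^{-1/2}$ is
integrable at zero, the entropy-integral bound
\citep[Section~2.2]{vdvw1996} proves the claim.
\end{proof}

\begin{proposition}[Uniform weighted expansion]\label{prop:unif}
In each of cases \emph{(a)--(c)} and for each $\varepsilon>0$, w.o.p.
\[
 |\hD^w(\beta,h)-\Delta-L_n^w(\beta)|
 \le\tfrac12A^2h^2+n^{-1/2-\delta/4+\varepsilon}
\]
simultaneously for all $\beta\in\cB$ and all $h$ in the range of that case.
\end{proposition}

\begin{proof}
Put $\epsilon_0=n^{-2A-5}$ and $h_0=\epsilon_0/n$. Take nets of mesh $h_0^3/n$ in
$\cB$ and in the admissible bandwidths $h\ge h_0$. In cases (a) and (c), include
$h_0$ in the net. The nets have polynomial size, so Lemma~\ref{lem:point} holds
simultaneously on their product. Let $\beta'$ be a net point, and let $\beta$
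range over its neighbourhood in $\cB$.

\emph{Linear term.} Divide $[-A,A]$ into intervals of length $1/n$. Call an
interval light if its $p_{r,\beta'}$-mass is below $n^{-3}$. Off the light
intervals, Lemma~\ref{lem:index}(i) and the Lipschitz property give
$|\varphi_{r,\beta}-\varphi_{r,\beta'}|\le C/n$. The light intervals have total
mass $O(n^{-2})$. They contain the $\beta'$-scores of $O_\prec(1+M_r/n^2)$ units,
of which $O_\prec(1)$ are labelled. Hence \eqref{eq:ca} is $O_\prec(n^{-1})$,
uniformly over the neighbourhood.

\emph{Bandwidths $h\ge h_0$.} On this range $\hD^w$ is $Ch_0^{-3}$-Lipschitz in
$(\beta,h)$. It is therefore within $C/n$ of its value at a net point.

\emph{Bandwidths $h<h_0$.} Compute scores at $\beta'$. Call a recipient clear if
its nearest donor is closer than every other donor by more than $\epsilon_0$.
For a clear recipient, the gap remains at least $\epsilon_0/2$ at $\beta$. For
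$h\le h_0$, every other donor then has share at most $\ell^2\ee^{-n^2/8}$. Up to
a negligible error, $|\hD^w(\beta,h)-\hD^w(\beta',h_0)|$ is thus at most twice
the total weight of the recipients that are not clear.

Consider all forms $S_j-S_{j'}$ and $S_j+S_{j'}-2S_i$ with $j\ne j'$. There are
$O(n^{2A+4})$ of them. Each is a nonzero integer combination of the scores of at
most six units. Call a form small if its absolute value is at most $\epsilon_0$;
this has probability at most $2A\epsilon_0$. Forms on disjoint sets of units are
independent. So the probability that $\lceil\ell\rceil$ disjoint forms are small
is at most $(C/n)^\ell$. Taking a maximal disjoint family, we find w.o.p.\ a set
$Z$ of at most $6\ell$ units that meets every small form.

If $i$ is not clear, its two nearest donors $j,j'$ give a small form. Hence $Z$
meets $i$, $j$ or $j'$. The recipients meeting $Z$ have weight
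$O_\prec(n^{-1})$. Use the cells for $(\beta',h_0)$, all of which have
$\lambda_I=\ell^7$. The recipients outside $G$ have weight $O_\prec(\tau)$, by
\eqref{eq:bad}. If $S_i$ lies in a dense cell $I$, then $S_j,S_{j'}\in J_I$,
because $I$ contains a donor score. Only $O(\ell n)$ donors meet $Z$, so by
\eqref{eq:onedonor} the remaining recipients that are not clear have weight
$O_\prec(n^{-1})$. The total weight is $O_\prec(\tau)$. A union bound over
$\beta'$ completes the proof.
\end{proof}

\section{Proofs of Main Results}\label{app:C}

\subsection{Point-estimation results}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Proposition~\ref{prop:unif} in case (a), where $L_n^w=L_n$. Here
$1/2+\delta/4=9/16>5/9$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:clt}]
The estimator and the linear term are bounded. Theorem~\ref{thm:main} therefore
gives $E\{\hD-\Delta-L_n(\widehat\beta)\}^2=o(n^{-1})$. By
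Lemma~\ref{lem:index}(ii) and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:plug}
 nE\{L_n(\widehat\beta)-L_n(\beta_0)\}^2
 \le C\omega(\epsilon)^2
 +C\|\omega\|_\infty^2P(\|\widehat\beta-\beta_0\|>\epsilon)^{1/2}.
\end{equation}
Let $n\to\infty$ and then $\epsilon\downarrow0$. The term $L_n(\beta_0)$ is a sum
of independent centred variables of size $O(1/n)$, and its variance has exact
order $1/n$. Lindeberg's theorem gives (i).

Under the single-index condition,
$\phi_{Xr}=E(H\mid X_r)-\Delta=E(\psi_r\mid X_r)$. Thus
$\phi_{Yr}=\psi_r-E(\psi_r\mid X_r)$, which gives (ii).
\end{proof}

\subsection{Perturbation inference}

\begin{proof}[Proof of Theorem~\ref{thm:boot}]
We may assume $\delta\le1/4$. Since $P(W_a\ge k)\le1/k!$, w.o.p.\ all counts are
at most $\ell$. Condition on the counts and apply Proposition~\ref{prop:unif}, in
case (b) for part (i) and case (c) for part (ii). All terms are bounded, so
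\[
 E\{\hD^*-\Delta-L_n^W(\widehat\beta^*)\}^2=o(n^{-1}).
\]
The Cauchy--Schwarz inequality gives $n_r^2/n_r^+\le\sum_{\cL_r}W_a^2$, and the
counts have bounded fourth moments. Hence $E(\sum_ac_a^2)^2=O(n^{-2})$. Applying
Lemma~\ref{lem:index}(ii) given the counts, we may replace $\widehat\beta^*$ by
$\beta_0$ as in \eqref{eq:plug}. Since $L_n^*=L_n^W(\beta_0)-L_n(\beta_0)$,
Corollary~\ref{cor:clt}(i) yields the stated expansion.

In a stratum of size $N$ we have $\sum(W_a-1)^2=N+O_p(N^{1/2})$. Also
$n_r^+/n_r\xrightarrow{p}1-\ee^{-1}$. For $v_a=(n_r/n_r^+)\one\{W_a>0\}$, it
follows that
\[
 \frac1{n_r}\sum_{\cL_r}(v_a-1)^2=\frac1{n_r}\sum_{\cL_r}(v_a-1)(W_a-1)
 =\frac{n_r}{n_r^+}-1\ \xrightarrow{p}\ \frac1{\ee-1}.
\]
In part (ii), the averages of $(\widetilde W_a-1)^2$ and
$(\widetilde W_a-1)(W_a-1)$ over $\cL_r$ are therefore
\[
 \pi^2+\frac{1-\pi^2}{\ee-1}+o_p(1)\qquad\text{and}\qquad
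 \pi+\frac{1-\pi}{\ee-1}+o_p(1).
\]
Thus $\Var(L_n^*\mid W)=s_n^2+o_p(n^{-1})$ in both parts. In part (ii),
$s_n^2-\sigma_n^2/(\ee-1)$ is $(\ee-2)/(\ee-1)$ times the variance of
$L_n(\beta_0)$ with $\phi_{Yr}$ replaced by $\pi\phi_{Yr}$. So $s_n^2$ has exact
order $1/n$.

Take two independent sets of counts, giving $L_n^*$ and $L_n^{**}$. Given both
sets, $(L_n^*,L_n^{**})$ is a sum of independent centred vectors, each of size
$O(\ell/n)$ w.o.p. The centred weights in a stratum of size $N$ are exchangeable
and sum to zero. Their inner products across the two sets are therefore
$O_p(N^{1/2})$, and the conditional covariance is $o_p(n^{-1})$. By Lindeberg's
theorem, $(L_n^*,L_n^{**})/s_n$ converges to a pair of independent standard
normal variables.

It follows that, for bounded continuous $F$, the variable $E^*F(L_n^*/s_n)$ has
mean tending to $\int F\,d\Phi$ and variance tending to zero. This is conditional
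weak convergence; see \citet{bucher2019} for this standard device. Since
$E(L_n^*)^4=O(n^{-2})$, the first two conditional moments of $L_n^*/s_n$ converge
in probability as well. The mean-square expansion transfers both conclusions to
$\hD^*-\hD$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:wald}]
The coverage formula follows from Corollary~\ref{cor:clt}(i) and
$\Var^*(\hD^*)/s_n^2\xrightarrow{p}1$. If $M_r/n_r\to\infty$ in both arms, then
$\pi\to0$ and all terms divided by $M_r$ are $o(n^{-1})$. This gives the ratio
$1/(\ee-1)$. Under the single-index condition the covariances vanish, and
subtraction gives the last formula.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:half}]
Given the counts, $\hD^*$ is the unweighted estimator \eqref{eq:est} on a sample
that satisfies Assumptions~\ref{ass:A}--\ref{ass:B} with constant $2A$. Apply
Theorem~\ref{thm:main} and \eqref{eq:plug} to that sample, and subtract the
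expansion of $\hD$. This gives the expansion with $\widetilde W_a=W_a$. Since
$(W_a-1)^2=1$, we have $\Var(L_n^*\mid W)=\sigma_n^2$ exactly. The last two
paragraphs of the proof of Theorem~\ref{thm:boot} apply without change, and
coverage follows from Corollary~\ref{cor:clt}(i).
\end{proof}

\end{document}
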